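# A Converse to the Function-Counting Theorem for Analytic Families of Decision Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—When decision surfaces depend linearly on their weights, the number of dichotomies they separate is the same for all pattern sets in general position. This paper asks which other families have that property. The families considered are analytic and definable in an o-minimal structure (polynomial, for instance). They are also nondegenerate in two respects: their $d-1$ parameters move every piece of every surface independently, and at least three pattern coordinates enter in an essential way. It is shown that if, for each $N\le 2d$, all generic sets of $N$ patterns have equally many separable dichotomies, then on a dense open set the family is linear in $d$ measurement functions. The count is then Cover's $C(N,d)$ for every $N$. The statement is false for patterns in the plane.

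Under local forms of the two nondegeneracy conditions, it is also shown that an analytic family which is not locally linear separates at least $2C(N-1,d)$ dichotomies of some set of $N$ patterns. This is asymptotically twice the linear count, and the factor 2 cannot be improved.

## I. Definitions and History of the Problem

Let the pattern space $X$ be a connected open subset of $\mathbb R^m$, let the parameter space $\Theta$ be an open subset of $\mathbb R^k$, and let $f:\Theta\times X\to\mathbb R$ be real analytic. Put $d=k+1$. A *dichotomy* of $x_1,\dots,x_N$ is a vector of signs $\sigma$. It is *separable* if, for some $\theta$, one of the functions $\pm f(\theta,\cdot)$ has the strict sign $\sigma_i$ at each $x_i$.

The classical case is $f=\phi_0+\theta_1\phi_1+\dots+\theta_k\phi_k$. Here the separable dichotomies are the *$\phi$-separable* ones, for which the inequalities $\sigma_i\,w\cdot\phi(x_i)>0$ have a solution $w\in\mathbb R^d$. The patterns are in *$\phi$-general position* if any $d$ or fewer of the vectors $\phi(x_i)$ are independent. The function-counting theorem, which goes back to Schläfli and was put in this form by Cover [1], states that there are then exactly

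$$C(N,d)=2\sum_{j=0}^{d-1}\binom{N-1}{j}\tag{1}$$

$\phi$-separable dichotomies. The results of [1] on capacity, generalization and extreme patterns all rest on the fact that (1) does not involve the positions of the patterns.

A property will be called *generic* if it holds outside a nowhere dense set. We say that the count of a family is *invariant at $N$* if generic $N$-tuples of patterns all have the same number of separable dichotomies. The value of that number is not prescribed. Can a nonlinear family have an invariant count?

Write

$$S_\theta=\{x: f(\theta,x)=0,\ \nabla_x f(\theta,x)\ne0\},\qquad \xi(\theta,x)=\nabla_\theta f(\theta,x).$$

A *piece* is a nonempty connected open subset of $S_\theta$. The following conditions will be used, the first three for all $\theta$.

*Condition A:* The zeros of $f(\theta,\cdot)$ outside $S_\theta$ form a set of dimension at most $m-2$. Some $S_\theta$ is nonempty.

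*Condition B:* On every piece, the $k$ components of $\xi(\theta,\cdot)$ are linearly independent functions.

*Condition C:* Every piece contains a point at which $\xi$ and its first derivatives along $S_\theta$ span at least three dimensions.

*Condition D:* The function $f$ is definable in an o-minimal expansion of the real field.

Condition B excludes redundant parameters, and surfaces with a component that some change of parameters leaves fixed. Condition C forces $m\ge3$ and $k\ge3$; it excludes plane curves and cylinders over them. Condition D holds for functions built from polynomials, exponentials and restricted analytic functions [2].

Deleting a closed nowhere dense set from $\Theta$ changes no count, so exceptional parameters may be discarded before the conditions are checked. Hyperplanes, spheres and polynomial surfaces of a given degree in $\mathbb R^m$, $m\ge3$, all qualify.

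*Theorem 1 (Converse Function-Counting Theorem):* Let $f$ satisfy Conditions A–D, and let its count be invariant at every $N\le2d$. Then there are a dense open set $X'\subset X$ and an analytic map $\phi:X'\to\mathbb R^d$ with the following properties.

1) For every $\theta$ there is a $w\neq0$ such that $f(\theta,x)\,w\cdot\phi(x)\ge0$ on $X'$.
2) For every $N$, a generic set of $N$ patterns is in $\phi$-general position, and its separable dichotomies are exactly its $\phi$-separable dichotomies.

In particular, the count is $C(N,d)$ for every $N$.

Most earlier work runs in the direct sense. Wenocur and Dudley [3] found the Vapnik–Chervonenkis (VC) dimension of linear families, and Johnson [4] showed that analytic measurements give maximum classes on generic samples. Recent extensions of (1) to structured or low-dimensional data [5], [6] keep the linear dependence on the weights. On a single finite set, extremal counts characterize arrangements of pseudohyperplanes, which need not be linear (Gärtner and Welzl [7]).

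For nonlinear families the known results are bounds. Warren [8] gave upper bounds for polynomial parametrizations. Sontag [9] proved that a definable family with $k$ parameters cannot shatter all generic sets of $2k+2$ patterns; his device of placing patterns in close pairs is used in Section II. Lee, Bartlett and Williamson [10] and Erlich *et al.* [11] showed, under smoothness assumptions, that the VC dimension is at least the number of effective parameters. Section V shows that under Conditions B and C equality forces local linearity.

The geometric precedents for Theorem 1 start from incidence axioms instead of counts. They include the automatic validity of Desargues' theorem in three dimensions [12], the embedding theorems for locally projective geometries [13], and Enriques' criterion for the linearity of a complex algebraic system of curves [14]. We know of no earlier result that derives linearity from the invariance of the count.

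## II. Two Consequences of an Invariant Count

Only standard facts about definable sets are needed [15]. They are closed under first-order constructions. Dimension does not increase under definable maps and is additive along fibers. A definable subset of a definable manifold is nowhere dense exactly when it has smaller dimension. Finally, $\dim(\bar E\setminus E)<\dim E$ for nonempty definable $E$.

*Definition:* The family has the *trace property* if for all $\theta,\theta'$ there is a $v\ne0$ in $\mathbb R^k$ such that

$$f(\theta',x)\;v\cdot\xi(\theta,x)\ge0\qquad\text{for all }x\in S_\theta.\tag{2}$$

In words, on any one surface every other member acts as a linear classifier in the measurements $\xi$. At a point where one factor in (2) changes sign along $S_\theta$, the other must vanish.

*Lemma 1:* Under Conditions A, B and D, invariance of the count at $N=2d$ implies the trace property.

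*Proof:* Suppose no $v$ satisfies (2). By compactness of the unit sphere, finitely many of the vectors $f(\theta',x)\xi(\theta,x)$ have the origin in the interior of their convex hull. By Condition B the points may be moved slightly so that any $k$ of these vectors are independent. Carathéodory's theorem then gives $y_0,\dots,y_k\in S_\theta$ with

$$\sum_{i=0}^k\lambda_i\,\xi(\theta,y_i)=0,\qquad \operatorname{sgn}\lambda_i=\operatorname{sgn}f(\theta',y_i)=:\sigma_i\ne0.\tag{3}$$

For nearby tuples $y$, solve $f(\theta,y_1)=\dots=f(\theta,y_k)=0$ for $\theta=\theta(y)$, and put $\Delta(y)=\lambda_0f(\theta(y),y_0)$. At the original tuple, (3) gives

$$d\Delta=\sum_i\lambda_i\nabla_xf(\theta,y_i)\cdot dy_i .$$

Let $Z\subset X^{k+1}$ be the set of tuples on which some member vanishes. Its dimension is at most $k+(k+1)(m-1)=(k+1)m-1$, and it contains the hypersurface $\Delta=0$. Hence it coincides with this hypersurface near a generic point of the latter. Since (3) persists under small motions, we may start from such a point.

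Choose vectors $e_i$ with $\sigma_i\nabla_xf(\theta,y_i)\cdot e_i>0$. Choose narrow open convex cones $K_i\ni e_i$ and small balls $U_i\ni y_i$ so that, on $U=\prod U_i$:

- $Z$ is the set $\Delta=0$;
- $\Delta$ increases strictly when the $i$th point moves in a direction of $K_i$;
- for each $y\in U$, the function $\sigma_if(\theta(y),\cdot)$ increases strictly in $U_i$ along these directions;
- $\sigma_if(\theta',\cdot)>0$ on $U_i$.

Consider configurations $(y,y')\in U\times U$ of $2d$ patterns with $y_i'-y_i\in K_i$. Take a generic configuration $(y^*,y'^*)$ on the wall $\Delta(y)=0$. Near it, the set of separable dichotomies is constant on each side $\pm\Delta(y)>0$, because the region where a given dichotomy is separable has a definable boundary of positive codimension. Call these two sets $D^+$ and $D^-$. We shall show that $|D^-|>|D^+|$.

Call a dichotomy *split* if it labels $y_i$ and $y_i'$ differently for every $i$. A member realizing it vanishes at points $p_i$ of the segments $(y_i,y_i')$, so $\Delta(y)<\Delta(p)=0$. Thus $D^+$ contains no split dichotomy.

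Let $\bar\tau$ denote $\tau$ with the labels of $y_0,\dots,y_k$ reversed, and let $\tau\in D^+\setminus D^-$. Fix a small $\eta>0$. Take $(y,y')$ on the positive side, so near $(y^*,y'^*)$ that replacing $y_i$ by $y_i-\eta e_i$, for any nonempty set of indices, leads to the negative side. Let $g$ realize $\tau$ at $(y,y')$.

Since $\tau\notin D^-$, the function $g$ cannot have the sign of $g(y_i)$ near $y_i-\eta e_i$. Its zero set is nowhere dense, so it has the opposite sign at some $z_i$ there. The configuration $(z,y')$ shows that $\bar\tau\in D^-$.

Moreover, $g$ vanishes at points $p_i\in(z_i,y_i)$. If it also vanished at a point $p_j'\in(y_j,y_j')$, then replacing $p_j$ by $p_j'$ would give two tuples of $Z$ with different values of $\Delta$. Hence $\tau$ labels each pair alike, and $\bar\tau$ is split. Therefore $\tau\mapsto\bar\tau$ maps $D^+\setminus D^-$ injectively into $D^-\setminus D^+$.

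This map is not onto. The dichotomy $\tau_0=(\sigma,\sigma)$ is realized on both sides by $\theta'$. But $\bar\tau_0$ is split, and is realized on the negative side by $\theta(y^*)$. Thus $|D^-|>|D^+|$, contrary to invariance. ∎

The second consequence is an interpolation property.

*Lemma 2:* Under Conditions A, B and D, if the count is invariant at every $N\le2k$, then some member vanishes on each generic $k$-tuple of patterns.

*Proof:* Let $y\in X^r$, $e\in(\mathbb R^m)^r$ and $T\in X^n$. Let $Q_r(y,e;T)$ be the set of pairs of sign vectors $(\epsilon,\tau)$ for which some function $\pm f(\theta,\cdot)$ has the signs $\tau$ on $T$, and the signs $\pm\epsilon_j$ at $y_j\pm te_j$ for all $j$ and all small $t>0$. Membership in $Q_r$ is a definable condition, so $Q_r$ is locally constant at generic arguments.

We claim that $|Q_r|$ has a single generic value whenever $2r+n\le2k$. For $r=0$ this is the hypothesis. For $r\geq1$, suppress the first $r-1$ points and directions from the notation. At a generic argument and for small $t$,

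$$|Q_{r-1}(T,\;y_r-te_r,\;y_r+te_r)|=|Q_{r-1}(T,y_r)|+|Q_r(y_r,e_r;T)|.\tag{4}$$

Indeed, the elements counted on the right give elements on the left whose last two signs are equal or opposite, respectively. Conversely, an element on the left gives one on the right with $y_r$ replaced by a point of the short segment, and local constancy returns that point to $y_r$.

For generic $(y,e,T)$, the argument on the left of (4) is generic for all but finitely many $t$. The claim follows by induction.

By Condition B, some surface carries $k$ points with independent vectors $\xi$. By the implicit function theorem, $Q_k(y,e;\emptyset)$ is nonempty on an open set of arguments. It is therefore nonempty generically. ∎

## III. Local Linearization

This section uses only Conditions B and C. Fix $\theta$ with $S_\theta\neq\emptyset$. Write $\xi(x)=\xi(\theta,x)$, and let $H_x$ be the Hessian of $f(\cdot,x)$ at $\theta$.

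A tuple of $k-1$ or $k$ points of $S_\theta$ is *well placed* if its vectors $\xi$ are independent, and any $k-2$ of them span $\mathbb R^k$ together with the derivatives of $\xi$ along $S_\theta$ at any one of those $k-2$ points. By Conditions B and C, well placed tuples form a dense open set.

A well placed $(k-1)$-tuple has a *null vector* $v\ne0$, unique up to scale, with $v\cdot\xi(x_i)=0$ for all $i$. The definition has two immediate consequences.

- The function $v\cdot\xi$ has nonzero differential along $S_\theta$ at each $x_i$. Hence every vector near $v$ is the null vector of a nearby well placed tuple.
- As $x_1,\dots,x_{k-2}$ vary, the planes orthogonal to their vectors $\xi$ fill an open set of planes.

We say that $\theta$ satisfies the *Hessian condition* if there is a homogeneous quadratic map $\Gamma:\mathbb R^k\to\mathbb R^k$ such that, at every $x\in S_\theta$ with $\xi(x)\ne0$,

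$$H_x(v,v)=\xi(x)\cdot\Gamma(v)\qquad\text{whenever } v\cdot\xi(x)=0.\tag{5}$$

Two quadratic maps satisfying (5) on one piece differ by a multiple of $v$ on an open set of null vectors. They therefore differ by $\ell(v)v$ with $\ell$ linear. Requiring $\operatorname{div}\Gamma=0$ makes $\Gamma$ unique.

*Lemma 3:* a) Let $x_1,\dots,x_{k-1}$ be well placed, with null vector $v_0$. Suppose that for each $v$ near $v_0$ some vector $\Gamma(v)$ satisfies (5) for $x$ near the $x_i$. Then one quadratic map satisfies (5) on all the components of $S_\theta$ that contain the $x_i$.

b) The trace property implies the Hessian condition.

*Proof:* a) Use coordinates in which $v=(1,p)$. The vector $\Gamma(v)$ is determined modulo $v$, so it may be taken to be $(0,G(p))$ with $G$ analytic.

Suppose the line $(1,p+sq)$ lies in the plane orthogonal to $\xi(x_1'),\dots,\xi(x_{k-2}')$, with $x_i'$ near $x_i$. By (5), $G(p+sq)$ is quadratic in $s$ modulo $q$. Thus $D^3G(p)(q,q,q)$ is parallel to $q$ for an open set of $(p,q)$, and hence for all $q$.

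Differentiation in $p$ shows that $D^4G(r,q,q,q)$ is parallel to $q$ for all $r$. Write $D^4G(q,q,q,q)=c(q)q$ and differentiate in $q$ along $r$. This gives

$$4D^4G(r,q,q,q)\equiv c(q)\,r\pmod q .$$

Since $k-1\ge2$, it follows that $c=0$, and so $D^4G=0$. Hence $G(p)=G_2(p)+Q(p)p$, where $G_2$ has degree at most two and $Q$ is a quadratic form. Modulo $v$, the vector $(0,G)$ equals $(-Q,G_2)$, which extends to a homogeneous quadratic map of $v$.

For $x$ near any $x_i$, (5) now holds on an open subset of $\xi(x)^\perp$, and hence on all of it. The vectors $v=(\xi\cdot r)s-(\xi\cdot s)r$ exhaust $\xi^\perp$ when $\xi\neq0$. Substituting them makes (5) an analytic identity in $x$, which extends over the components.

b) Let $v$ be the null vector of a well placed $(k-1)$-tuple. Let $\theta(t)$ be the curve of members through these points, with $\theta(0)=\theta$ and $\dot\theta(0)=v$. On $S_\theta$ the functions $f(\theta(t),\cdot)/t$ converge locally in $C^1$ to $v\cdot\xi$. For small $t\ne0$ they therefore change sign at each $x_i$.

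The vector supplied by (2) for the pair $\theta,\theta(t)$ is consequently a multiple of $v$. So $f(\theta(t),x)=0$ wherever $v\cdot\xi$ changes sign. Two differentiations in $t$ give (5) at those points, with $\Gamma(v)=-\ddot\theta(0)$.

Part a) now applies to every well placed $(k-1)$-tuple. Such a tuple can be chosen to meet any two given components of $S_\theta$. By uniqueness, one $\Gamma$ serves for all components. ∎

Let $F$ be a finite nonempty subset of $S_{\theta_0}$ on which $\xi\ne0$. A germ at $F$ of an analytic map $\phi$ into $\mathbb R^d$ *fits* $\theta_0$ if

$$f(\theta,x)=u(\theta,x)\;a(\theta)\cdot\phi(x),\qquad u>0,\tag{6}$$

near $\{\theta_0\}\times F$, with $u$ and $a$ analytic. The same $a$ must serve at all points of $F$. On $S_\theta$ we then have

$$v\cdot\xi=u\,(D_va)\cdot\phi.\tag{7}$$

By (7) and Condition B, the direction of $a$ is a local coordinate system on $\Theta$, and the values of $\phi$ on any piece of $S_\theta$ near $F$ span $a(\theta)^\perp$. Thus, up to positive factors, the germ of $\phi$ at one point determines $a$, and $a$ determines $\phi$ at every point of $F$.

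We use a theorem of Weyl [16]. Suppose a torsion-free connection in dimension at least three has curvature of the form

$$R(p,q)r=P(q,r)p-P(p,r)q+\big(P(q,p)-P(p,q)\big)r\tag{8}$$

with $P$ bilinear. Then there are local coordinates in which its geodesics are straight lines. They are analytic if the connection is.

*Lemma 4:* Let the Hessian condition hold for all $\theta$ near $\theta_0$. Then some germ at $F$ fits $\theta_0$. Moreover, a fitting germ at a nonempty subset of $F$ extends to a fitting germ at $F$, uniquely up to a positive factor.

*Proof:* The divergence-free map $\Gamma_\theta$ is the unique solution of a linear system with analytic coefficients, and finitely many of the equations determine it near $\theta_0$. So it is analytic in $\theta$. Take the torsion-free connection with geodesic equation $\ddot\theta+\Gamma_\theta(\dot\theta)=0$. Equation (5) says that the hypersurfaces $\Theta_x=\{\theta:f(\theta,x)=0\}$ are totally geodesic near their points with $x\in S_\theta$ and $\xi\ne0$.

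Intersections of $k-2$ of them are totally geodesic surfaces, and at each point these are tangent to an open set of planes. Hence $R(p,q)q\in\operatorname{span}(p,q)$ for an open set of pairs $p,q$, and so for all pairs.

The map $p\mapsto R(p,q)q$ therefore acts on $\mathbb R^k/\mathbb Rq$ as a scalar $\rho(q)$. Taking traces shows that $\rho$ is quadratic. It follows that

$$R(p,q)q=\rho(q)p+\tau(p,q)q,$$

with $\tau$ bilinear and $\tau(q,q)=-\rho(q)$. Put $P(p,q)=-\frac13\big(2\tau(p,q)+\tau(q,p)\big)$. The two sides of (8) then agree when $r=q$, so their difference is alternating. Both satisfy the first Bianchi identity, so the difference vanishes.

In Weyl's coordinates $t(\theta)$, each $\Theta_x$ with $x$ near $F$ is a hyperplane $(1,t)\cdot\phi(x)=0$, with $\phi$ analytic. The functions $f$ and $(1,t)\cdot\phi$ have the same zeros and nonzero differentials. This gives (6), after a choice of sign for $\phi$ at each point of $F$.

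Now take any representation (6) at one point of $F$. Its flat connection satisfies (5) on a piece. By the uniqueness of $\Gamma$, it has the same unparametrized geodesics as the connection above. A local diffeomorphism preserving line segments is projective, so $a$ is a positive multiple of $M(1,t)$ for an invertible matrix $M$. Then $M^{-\mathsf T}\phi$ provides the extension. Uniqueness was noted after (7). ∎

## IV. Construction of the Measurement Functions

Lemma 4 gives measurement functions near one surface, valid for nearby members only. The next lemma transfers them to members that may be far away in $\Theta$.

*Lemma 5:* Assume Conditions B and C and the trace property. Let $S_\theta$ and $S_{\theta'}$ cross transversally at $y_1,\dots,y_{k-1}$, and let these points be well placed on both surfaces. Then a germ $\phi$ at these points which fits $\theta$ also fits $\theta'$.

*Proof:* Let $Y_i$ be a small piece of $S_{\theta'}$ about $y_i$. For $z_i\in Y_i$, the vectors $\phi(z_i)$ are independent by (7). Their orthogonal complement $L$ is two-dimensional.

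At $z=y$ we have $L=\operatorname{span}(a,D_va)$, where $v$ is the null vector. The functions $a\cdot\phi$ and $(D_va)\cdot\phi$ have independent differentials at each $y_i$. Thus, for $z$ near $y$, the set

$$\Sigma=\{x:\phi(x)\perp L\}$$

is a manifold of codimension two near each $z_i$.

The plane $L$ contains $a(\theta'')$ for some $\theta''$ near $\theta$. Apply (2) on $S_{\theta''}$ to the member $\theta'$. Since $f(\theta',\cdot)$ changes sign along $S_{\theta''}$ at the $z_i$, the vector in (2) is their null vector. By (7), the corresponding function changes sign on $\Sigma$. Hence $\Sigma\subset Y_i$ near $z_i$.

It follows that there is a nonzero $c\in L$, unique up to scale, for which $c\cdot\phi$ has zero differential along $Y_{k-1}$ at $z_{k-1}$. Its direction depends analytically on $z$ and $\theta'$. Let $T$ be the span of $\phi(z_{k-1})$ and the derivatives of $\phi$ along $Y_{k-1}$ at that point. Then $T\subset c^\perp$ and $T\not\subset L^\perp$, so

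$$T+\operatorname{span}\{\phi(z_1),\dots,\phi(z_{k-2})\}=c^\perp.\tag{9}$$

Because the points are well placed, $\phi$ and its derivatives along $S_\theta$ span at least three dimensions of $a^\perp$ at $y_{k-1}$. The derivative across $S_\theta$ adds a fourth. Restriction to the hypersurface $Y_{k-1}$ loses at most one, so $\dim T\ge3$.

As $\dim c^\perp=k$, one of the $k-2$ vectors in (9), say $\phi(z_1)$, can be omitted. This remains true for nearby $z$ and $\theta'$. So the direction of $c$ does not depend on $z_1$, and $c\cdot\phi$ vanishes on $Y_1$.

Choose the points $z_i$ analytically in $\theta'$. Since $c\cdot\phi$ has nonzero differential at $y_1$, we obtain $f=u_1\,c\cdot\phi$ near $(\theta',y_1)$, with $u_1\ne0$. By Condition B, the values of $\phi$ on $Y_1$ span $c^\perp$. The direction of $c$ is therefore independent of all the $z_i$. Consequently $c\cdot\phi$ vanishes on every $Y_i$, and $f=u_i\,c\cdot\phi$ near $(\theta',y_i)$, with $u_i\ne0$.

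Finally write $c=\alpha D_va+\beta a$. Transversality gives $\alpha\neq0$. On $S_\theta$, near every $y_i$, the function $c\cdot\phi$ is a positive multiple of $\alpha\,v\cdot\xi$. By (2), all the $u_i$ have the same sign, and it may be absorbed in $c$. ∎

*Proof of Theorem 1:* By Lemmas 1 and 3, the hypotheses of Lemmas 4 and 5 are available. Call a finite set of more than $k$ patterns *regular* if:

1) some member vanishes on each of its $k$-subsets;
2) whenever a member $\theta$ does so, the $k$ points lie on $S_\theta$ and are well placed;
3) members through two $k$-subsets with exactly $k-1$ common points cross transversally at those points.

Generic sets are regular. Property 1) is Lemma 2. For 2), the pairs consisting of a member and an offending $k$-tuple have dimension less than $k+k(m-1)=km$, by Condition A and the density of well placed tuples.

For 3), the two members are locally analytic functions of the $k+1$ points, by 2). Moving the point that belongs only to the first member moves that member along the null vector $v$ of the common points. This turns its tangent hyperplane at each common point, since $v\cdot\xi$ has nonzero differential there. So tangency occurs only in dimension less than $(k+1)m$.

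Let $G$ be regular, and let $F\subset G$ have one or two points. Since $k\ge3$, any two members through $k$-subsets of $G$ containing $F$ are joined by a chain in which one point outside $F$ is exchanged at each step. Lemmas 4 and 5 therefore give:

$(*)$ A germ at $F$ which fits one such member fits them all.

Fix $b=(b_1,\dots,b_k)$ such that, for every $N$, the set $(b,z_1,\dots,z_N)$ is regular for generic $z$. A generic $b$ will do, because regularity involves only $k+1$ points at a time. Fix a germ $\phi$ at $b_1$ that fits the members through $b$. Let $X'$ be the interior of the set of patterns $z$ for which $(b,z)$ is regular.

For $z\in X'$, extend $\phi$ from $b_1$ to $z$ along a member through $b_1,\dots,b_{k-1},z$, and scale it to unit length. By $(*)$ the choice of member is immaterial. Fitting is an open condition, so these germs form one analytic map on $X'$.

Now let $(b,z_1,\dots,z_N)$ be regular, with $z_i\in X'$ and $N>k$. Since $k\ge3$, some $k$-subset contains $b_1,z_i,z_j$. By $(*)$ and the uniqueness in Lemma 4, $\phi$ fits a member through that subset at all three points. By $(*)$ again, $\phi$ fits at $\{z_i,z_j\}$ every member through a $k$-subset containing that pair. By uniqueness once more, *$\phi$ fits every member through $k$ of the $z_i$, at all $k$ points.*

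Next we compare signs away from the surface. Let $\theta$ pass through $z_1,\dots,z_k$, and let $\theta'$ pass through $z_1,\dots,z_{k-1},z_j$, where $j>k$. Let $a$ and $a'$ be their vectors in (6). By transversality, these span the orthogonal complement of $\phi(z_1),\dots,\phi(z_{k-1})$.

Apply (2) on $S_{\theta'}$ to the member $\theta$. By (7), there is a vector $c$, not parallel to $a'$, such that

$$f(\theta,x)\,c\cdot\phi(x)\ge0$$

on $S_{\theta'}$ near $z_1,\dots,z_{k-1},z_j$. The sign changes at the common points force $c=\alpha a+\beta a'$. The signs near $z_1$ force $\alpha>0$. Hence

$$f(\theta,z_j)\;a\cdot\phi(z_j)>0.\tag{10}$$

The first factor is nonzero by 3). The second is nonzero because $\phi(z_1),\dots,\phi(z_{k-1}),\phi(z_j)$ span $a'^\perp$. In particular, the $z_i$ are in $\phi$-general position.

For a generic $k$-tuple, (10) holds at generic $z_j$, and so holds weakly on all of $X'$. Members through such tuples are dense among the members with $S_\theta\neq\emptyset$. Taking limits of unit vectors proves assertion 1) of the theorem for all of these. In $\phi$-general position a nonzero weak solution can be perturbed to a strict one. So every dichotomy which these members separate is $\phi$-separable.

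Conversely, the closed solution cone of a $\phi$-separable dichotomy has an extreme ray, orthogonal to exactly $k$ of the vectors $\phi(z_i)$. By (10), a member through those $k$ patterns, suitably oriented, labels all the others correctly. Nearby members take every combination of signs at the $k$ patterns. So the dichotomy is separable.

It remains to consider a member with $S_\theta=\emptyset$, if there is one. By Condition A it never changes sign, so it adds only the constant dichotomies. These are $\phi$-separable for $k+2$ patterns in a small ball of $X'$. By invariance of the count, they are $\phi$-separable for all generic sets of $k+2$ patterns. The argument by Carathéodory's theorem in Lemma 1 then gives a $w\ne0$ with $w\cdot\phi\ge0$ on $X'$.

This proves both assertions for $N>k$. Smaller sets are handled by adjoining patterns. ∎

## V. The Count of a Nonlinear Family

On a neighborhood where (6) holds, at most $C(N,d)$ dichotomies are separable. A failure of (6), however slight, asymptotically doubles this number for suitably placed patterns. Neither Condition D nor invariance is needed here.

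*Theorem 2:* Let $f$ be analytic near $(\theta_0,x_0)$, with $x_0\in S_{\theta_0}$ and $\xi(\theta_0,x_0)\ne0$. Let Conditions B and C hold on a piece containing $x_0$. If $f$ does not have the form (6) near $(\theta_0,x_0)$, then for every $N\ge2$ some set of $N$ patterns has at least

$$2\,C(N-1,d)\tag{11}$$

separable dichotomies. Moreover, the sets $\{x:f(\theta,x)>0\}$ have VC dimension at least $k+1$.

*Proof:* Shrink the domain so that each $S_\theta$ is a connected graph satisfying Conditions B and C. By Lemma 4, the Hessian condition fails at some $\theta$, which we fix.

Call a connected hypersurface of $S_\theta$ a *section* if some function $v\cdot\xi$ vanishes on it with nonzero differential. We first prove a local form of the classical fact that a general hyperplane section spans its hyperplane.

Take a section on which $\xi$ spans a space of the largest possible dimension $r\le k-1$. Choose $x_1,\dots,x_r$ on it with independent vectors $\xi$. Any nearby points $x_i'\in S_\theta$ are annihilated by a nearby $v$, and so lie on one section. By maximality, $\xi$ maps that section into $E=\operatorname{span}\{\xi(x_i')\}$. The derivatives of $\xi$ at $x_1'$ therefore enlarge $E$ to dimension at most $r+1$. For generic $x_i'$, Conditions B and C make this dimension at least $\min(k,r+2)$. Hence $r=k-1$.

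Thus some well placed $(k-1)$-tuple lies on one section. For vectors $v$ near its null vector, the zeros of $v\cdot\xi$ near the tuple also lie on one section. The hypothesis of Lemma 3a must fail. So there is a section, with vector $v$, on which $\xi$ spans $v^\perp$ while $h(x)=H_x(v,v)$ is not a linear function of $\xi(x)$.

The section is connected and analytic. We can therefore choose $y_1,\dots,y_{N-1}$ on it so that the vectors $(\xi_i,h_i)=(\xi(y_i),h(y_i))$ are in general position in $v^\perp\times\mathbb R$. For generic numbers $\delta_i$, the vectors $(\xi_i,\delta_i,h_i)$ are then in general position in a space of dimension $d$.

The functions $f(\theta,\cdot)$ and $v\cdot\xi$ have independent differentials at $y_i$. Move $y_i$ by $O(\varepsilon)$ to a point $y_i^\varepsilon$ where they equal $-\varepsilon^2h_i/2$ and $\varepsilon\delta_i$. For fixed $t\in\mathbb R$ and $s\in v^\perp$, Taylor's formula gives

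$$f(\theta+\varepsilon tv+\varepsilon^2s,\;y_i^\varepsilon)=\varepsilon^2\Big(s\cdot\xi_i+t\,\delta_i+\frac{t^2-1}{2}\,h_i\Big)+O(\varepsilon^3).\tag{12}$$

The vectors $(t,(t^2-1)/2)$ point in every direction of the plane but one. So, for small $\varepsilon$, the values (12) take all $C(N-1,d)$ strict sign patterns of linear forms in $(\xi_i,\delta_i,h_i)$. Taking $N-1=d$ gives the statement on VC dimension.

Finally adjoin a pattern at which $f(\theta,\cdot)\ne0$. All the members just used give it the same label, so reversing their orientation doubles the count. ∎

*Remark:* For fixed $d$, the ratio of (11) to $C(N,d)$ tends to 2 as $N\to\infty$.

## VI. Examples of Nonlinear Families

Consider first hyperplanes $w(\theta)\cdot x=0$, where $w$ is a definable analytic immersion into the unit sphere and $k\ge3$. Conditions A–D hold. Inequality (2) would put every $w(\theta')$ in the span of $w(\theta)$ and its first derivatives. By Lemma 1, if the admissible weights span more than $k+1$ dimensions, the count is not invariant at $N=2k+2$. Weight matrices of fixed rank less than full, with $k\ge3$ free parameters, are an instance.

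Next take spheres of unit radius in $\mathbb R^m$, $m\ge3$, so that $f=1-\|x-\theta\|^2$ and $d=m+1$. Here $H_x(v,v)=-2\|v\|^2$. A nonzero constant is not a linear function of $x-\theta$ on any open part of a great subsphere of positive dimension. So (5) fails, and Theorem 2 applies.

On the other hand, it is classical that $N$ spheres cut $\mathbb R^m$ into at most $C(N,m+1)$ regions. Applied to the unit spheres about the patterns, this shows that at most $2C(N,d)$ dichotomies are separable. The asymptotic factor 2 is therefore best possible.

The last example shows that Condition C cannot be dropped from Theorem 1. It is a $k$-parameter family in the sense of Tornheim [17].

*Theorem 3:* Let $k\ge3$. On the strip $|x|<1$ of the $(x,y)$ plane, put

$$f=y-P(x)-t\,x^{k-1}-\frac{\arctan t}{k}\,x^k,\tag{13}$$

where $t$ is real and $P$ is a polynomial of degree at most $k-2$. This family satisfies Conditions A, B and D, and generic sets of $N$ patterns have exactly $C(N,d)$ separable dichotomies. But on no open set do all its curves satisfy nontrivial linear relations among $d$ fixed independent analytic functions.

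*Proof:* The three conditions are immediate. Take patterns with distinct abscissas. On $k$ of them, with mean abscissa $\bar x$, the divided difference of order $k-1$ of the values of $f$ is a constant minus $t+\bar x\arctan t$. This is strictly monotone in $t$ and has one zero. For generic patterns these $\binom Nk$ critical values are distinct.

For noncritical $t$, the patterns define $N$ affine hyperplanes in general position in the space of $P$. These bound $\sum_{j<k}\binom Nj$ cells. By Helly's theorem and the monotonicity just noted, each sign pattern occurs for an interval of $t$. Exactly one new cell, a simplex, appears at each critical value. Thus $f$ takes

$$\sum_{j\le k}\binom Nj=\tfrac12C(N+1,d)$$

strict sign patterns.

Two distinct curves meet at most $k-1$ times, again by monotonicity. So if $f$ takes both $\sigma$ and $-\sigma$, then $\sigma$ has at most $k-1$ sign changes in the order of the abscissas. Conversely, every such $\sigma$ is taken: use a large multiple of a polynomial of degree at most $k-1$, the last term of (13) being bounded. There are $C(N,d-1)$ such patterns. The count is therefore

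$$C(N+1,d)-C(N,d-1)=C(N,d).$$

Suppose now that $\phi_0,\dots,\phi_k$ are independent analytic functions on a rectangle, and that each curve satisfies a nontrivial relation among them there. Their Wronskian along an arc $y(x)$ is a polynomial in $y',\dots,y^{(k)}$, with coefficients analytic in $(x,y)$. It is not the zero polynomial, because some analytic arc passes through $d$ points with independent vectors $\phi$.

Fix $x,y,y',\dots,y^{(k-2)}$ so that it remains nonzero in the last two variables. For every $t$, some $P$ matches these values, and then

$$y^{(k-1)}=(k-1)!\,(t+x\arctan t),\qquad y^{(k)}=(k-1)!\,\arctan t.$$

The vanishing of the Wronskian would make $\arctan t$ an algebraic function of $t$, which it is not. ∎

## VII. Conclusions

Among analytic families satisfying Conditions A–D, independence of the count from the configuration characterizes the linear families. It is enough to test this on at most $2d$ patterns, and (1) is the only count that can result. Under Conditions B and C alone, a family is either locally linear or separates asymptotically at least twice as many dichotomies of suitable pattern sets. In the plane there are nonlinear families that obey (1) exactly.

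Families that violate Condition B, such as products of independently adjustable classifiers, are not covered. Neither are piecewise linear surfaces. Their classification is left open.
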